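# The Convexity Threshold for Fixed-Parameter Recovery of Specific-Shape Graph Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly shaped like a given $s$-vertex query graph can be located by minimizing a nonlinear cost over vectors supported on copies of that graph. Wu et al. (2019) proved geometric convergence for this problem, given an exact subgraph matching oracle, when the weak restricted strong convexity constant $\delta$ on unions of four copies is below $1/17$. Later analyses of hard thresholding reach $0.618$. With the same oracle, we give a randomized algorithm that converges geometrically in expectation, down to a multiple of the restricted gradient norm at the target, whenever $\delta<3/\sqrt{14}\approx0.802$. For fixed $\delta$, an iteration on an $n$-vertex graph makes $O(s^5\log n)$ oracle calls. A deterministic algorithm with $2^{O(s)}$ calls works for every fixed $\delta<\sqrt3/2\approx0.866$. This constant is optimal in the worst case: above it, there are graphs and clique queries on which every algorithm needs $(n/s)^{\Omega(\sqrt s)}$ queries to the cost. For unions of $k\ge2$ copies, the threshold is $\sqrt{1-1/k}$.

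## Introduction

Attacks on computer networks and outbreaks in sensor networks often have a shape that is known in advance, such as a star or a chain. Let $\mathbb G$ be a graph on a set $V$ of $n$ vertices, and let the shape be a query graph $\mathbb Q$ with $s$ vertices. A *copy* is the vertex set of a subgraph of $\mathbb G$ isomorphic to $\mathbb Q$. Write $\mathcal M(\mathbb Q)$ for the family of copies. Given a differentiable cost $\varphi:\mathbb R^n\to\mathbb R$ built from the vertex attributes, the detection problem is

$$\min_{x\in\mathbb R^n}\varphi(x)\qquad\text{s.t.}\quad \operatorname{supp}(x)\subseteq S\ \text{ for some }S\in\mathcal M(\mathbb Q).\tag{1}$$

We call a vector *feasible* if it satisfies this constraint.

Wu et al. (2019) proposed the Query-map algorithm for Problem (1). Their analysis uses weak restricted strong convexity (WRSC, Definition 1), whose constant $\delta\in(0,1)$ measures the conditioning of $\varphi$ on unions of $k$ copies. For $k=4$, their main theorem gives the contraction factor $4\sqrt{\delta/(1-\delta)}$, and so needs $\delta<1/17$. We ask how large $\delta$ can be if the algorithm is allowed to change.

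**Related work.** Problem (1) is an instance of model-based sparse recovery (Baraniuk et al. 2010). For an arbitrary family of supports, projected gradient descent converges when $\delta<1/2$ at order $k=3$ (Bahmani, Boufounos, and Raj 2016). For plain sparsity, the tight estimate for hard thresholding raises this to $(\sqrt5-1)/2$ (Shen and Li 2018; Zhao and Luo 2023; see also Traonmilin, Aujol, and Guennec 2024). That estimate uses only the optimality of the selected support, so it carries over to Problem (1). It is the best earlier bound we know for general shapes at orders three and four. Jain, Rao, and Dhillon (2016) allow any restricted condition number, but need an order at least quadratic in it.

Cai and Zhang (2014) showed that $\sqrt{1-1/k}$ is the sharp restricted isometry bound for $\ell_1$ minimization. Their theorem concerns linear measurements and assumes the isometry on *all* sets of $ks$ coordinates. It does not apply when only unions of copies are well conditioned. On the hardness side, Lin, Mirrokni, and Woodruff (2026) showed, under a small-set expansion hypothesis, that efficient sparse least squares needs output sparsity nearly linear in the condition number. They determine an exponent rather than a threshold at fixed order.

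Table 1: Sufficient conditions for recovery.

| Work | Cost | Sets on which conditioning is assumed | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Wu et al. 2019 | nonlinear | unions of copies | – | $\delta<1/17$ |
| Bahmani et al. 2016 | nonlinear | unions of model supports | $\delta<1/2$ | $\delta<1/2$ |
| Hard thresholding, carried over | nonlinear | unions of copies | $\delta<0.618$ | $\delta<0.618$ |
| Cai and Zhang 2014 | linear measurements | all sets of size $ks$ | $\delta<\sqrt{2/3}$ | $\delta<\sqrt3/2$ |
| Theorem 1 (polynomially many calls) | nonlinear | unions of copies | $\delta<1/\sqrt2$ | $\delta<3/\sqrt{14}$ |
| Theorem 2 ($2^{O(s)}$ calls) | nonlinear | unions of copies | $\delta<\sqrt{2/3}$ | $\delta<\sqrt3/2$ |

Our contributions are the following. Both algorithms use an exact matching oracle and take the WRSC parameters as input.

- **A wider range with polynomially many calls.** Query-sample maintains a distribution over copies. For every graph and query, it converges geometrically in expectation under the conditions in Table 1. It makes more calls per iteration than Query-map.
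- **Recovery up to $\sqrt{1-1/k}$.** Query-branch is deterministic and exact in the noiseless case. For fixed $k$ and fixed $\delta<\sqrt{1-1/k}$, it makes $2^{O(s)}$ calls, independently of $n$.
- **A matching lower bound.** For fixed $\delta>\sqrt{1-1/k}$, there are instances on which no algorithm with black-box access to $\varphi$ beats enumeration of all copies by more than a constant factor. No complexity assumption is needed.

## Sampling and Branching Pursuit Algorithms

Norms are Euclidean. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\nabla_S\varphi=(\nabla\varphi)_S$.

The oracle $\mathrm{Match}(\omega)$ returns a copy $S$ maximizing $\sum_{v\in S}\omega_v$. For nonnegative weights this is the projection oracle of Query-map. All copies have size $s$, so real weights reduce to nonnegative ones by adding a constant. Large weights on a set $H$ restrict the search to copies containing $H$, if there are any.

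With $\xi$ the step size in the WRSC condition, put

$$F(x)=x-\xi\nabla\varphi(x),\qquad r(x)=\xi\max_{S\in\mathcal M(\mathbb Q)}\|\nabla_S\varphi(x)\|.$$

One call with squared entries as weights computes the *residual* $r(x)$. One such call also computes a nearest feasible vector $\mathrm{Proj}(x)$.

### Query-sample

Each evaluation of $F$ yields an inequality that the target satisfies. This inequality is a sum over vertices, so the oracle can optimize it. We treat it as a loss in an online learning problem. Supports are learned by following the perturbed leader (Kalai and Vempala 2005), and values by online gradient descent (Zinkevich 2003). An outer loop halves a radius, as in Kelner et al. (2023). The new ingredient is the choice of the evaluation point and its analysis in Lemma 5.

For $k\ge3$, define

$$\rho_4=\frac9{14},\qquad \rho_k=1-\frac1{\lceil k/2\rceil}\quad(k\ne4).$$

Given $\gamma=\rho_k-\delta^2>0$, set

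$$N=\lceil2/\gamma\rceil,\quad \lambda=\frac{N\rho_k}{N+1},\quad L=1+\ln n,\quad T=\Big\lceil\frac{2^{40}k^2s^5L}{\gamma^2(1-\delta)^4}\Big\rceil .$$

Then $\delta^2+\gamma/2\le\lambda<1$. We have not tried to optimize $T$.

**Algorithm 1: Query-sample.** Start from $c^0=0$. Given $c=c^i$, keep $c^{i+1}=c$ if $r(c)=0$. Otherwise:

1. Set $R=r(c)$, $B=3R/(1-\delta)$, $D=7B\sqrt{ks}$ and $H=\{v:|c_v|>B\}$. Set $\eta=\sqrt{L/(sT)}/(4D^2)$ and $\zeta=B/(4D\sqrt T)$. Initialize $y=c$ and $\Lambda=0\in\mathbb R^n$. Perform Steps 2–5 a total of $T$ times.
2. Let $\pi$ be the law of the copy $S\supseteq H$ maximizing $\sum_{v\in S}(Z_v-\eta\Lambda_v)$, where the $Z_v$ are independent standard exponentials. Draw $N+k-1$ independent copies from $\pi$. Let $\hat p_v$ be the fraction of the first $N$ that contain $v$. Call the others $S_1,\dots,S_{k-1}$.
3. Put $U=S_1\cup\dots\cup S_{\lfloor k/2\rfloor}$ and $W=S_1\cup\dots\cup S_{k-1}$. Set $x_v=\hat p_vy_v\mathbf 1\{v\in U\}$ and $z=F(x)$.
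4. Define $a_v(u)=(z_v-u)^2-\lambda(x_v-u)^2$ and $b_v=z_v^2\mathbf 1\{v\in W\}-\lambda x_v^2$. Put $\ell_v=a_v(y_v)-b_v$ for $v\notin H$, and $\ell_v=0$ for $v\in H$.
5. Add $\ell$ to $\Lambda$. Replace each $y_v$ by the point of $[c_v-B,c_v+B]$ nearest to $y_v-\zeta a_v'(y_v)$.
6. Let $\bar x$ be the average of the $T$ points $x$. Take as $c^{i+1}$ whichever of $c$ and $\mathrm{Proj}(\bar x)$ has the smaller residual.

### Query-branch

The second algorithm grows a subset of the unknown copy. It covers the gradient greedily by copies, as in Jain, Rao, and Dhillon (2016), and guesses which covered vertices are correct. Branching has been used in matching pursuit before (Rossi, Haimovich, and Eldar 2013). Here a guess of $j$ vertices is always taken from the $O(j)$ largest candidates, which keeps the tree of size $2^{O(s)}$.

Put $\tau_k=\sqrt{1-1/k}$ and $\theta=(1-\delta^2/\tau_k^2)/2$.

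**Algorithm 2: Query-branch.** Visit $K=\emptyset$, where visiting $K$ means:

1. Compute the minimizer $x^K$ of $\varphi$ over vectors supported in $K$. Put $g=-\xi\nabla\varphi(x^K)$.
2. Start from $U=\emptyset$. Repeat $k-1$ times: add to $U$ the copy returned by Match for the weights $g_v^2\mathbf 1\{v\notin U\}$.
3. List $U\setminus K$ as $v_1,v_2,\dots$ in nonincreasing order of $|g_v|$.
4. For every nonempty $J\subseteq\{v_l:l\le|J|/\theta\}$ with $|K|+|J|\le s$, visit $K\cup J$ if some copy contains it.

Return the vector $\hat x$ of smallest residual among all the $x^K$.

## Theoretical Analysis

**Definition 1. *Weak Restricted Strong Convexity.*** Let $\xi>0$ and $0<\delta<1$. The cost $\varphi$ satisfies $(\xi,\delta,k)$-WRSC if

$$\|y-z-\xi\nabla_S\varphi(y)+\xi\nabla_S\varphi(z)\|\le\delta\|y-z\|\tag{2}$$

for every union $S$ of at most $k$ copies and all $y,z$ supported in $S$.

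Wu et al. (2019) impose (2) on model sets of size at most $4s$, and their proof applies it to unions of copies. We therefore read their condition as the case $k=4$. Requiring (2) on all sets of size $4s$ is a stronger assumption, under which Theorems 1 and 2 still apply.

Let $x^*$ be any feasible vector, for example the minimizer of (1), and let $S^*$ be a copy containing its support. Write $\nu=r(x^*)$. This is the error term $\xi\|\nabla_I\varphi(x^*)\|$ of Wu et al.

**Theorem 1. *Query-sample Convergence Rate.*** *Let $k\ge3$, and let $\varphi$ satisfy $(\xi,\delta,k)$-WRSC with $\gamma=\rho_k-\delta^2>0$. The iterates of Algorithm 1 are feasible and satisfy*

$$\mathbb E\|c^i-x^*\|\le\frac1{1-\delta}\Big(3\cdot2^{-i}\|x^*\|+\frac{51\sqrt k}{\gamma}\,\nu\Big).\tag{3}$$

*For fixed $k$ and $\delta$, each iteration uses $O(s^5\log n)$ gradient evaluations and calls to Match.*

**Theorem 2. *Query-branch Error and Complexity.*** *Let $k\ge2$, and let $\varphi$ satisfy $(\xi,\delta,k)$-WRSC with $\delta<\tau_k$. Algorithm 2 returns a feasible $\hat x$ with*

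$$\|\hat x-x^*\|\le\frac{9\sqrt k}{(1-\delta)(\tau_k-\delta)}\,\nu.\tag{4}$$

*It examines at most $2(6/\theta)^s$ sets. Each costs at most $k+1$ calls to Match, one gradient evaluation, and one strongly convex minimization in at most $s$ variables.*

If $\mathbb Q$ has bounded treewidth, color coding with vertex weights implements Match in time $2^{O(s)}n^{O(1)}$ (Alon, Yuster, and Zwick 1995). For fixed $k$ and $\delta$, all the matching calls of Query-branch together then obey a bound of the same form as a single call.

**Corollary 2.1. *Identification of the Anomaly.*** *Suppose $\mu=\min_{v\in S^*}|x^*_v|>0$. Under the hypotheses of Theorem 2, $\operatorname{supp}(\hat x)=S^*$ whenever the bound in (4) is below $\mu$. Under those of Theorem 1, the probability that $\operatorname{supp}(c^i)\neq S^*$ is at most the bound in (3) divided by $\mu$.*

Indeed, a feasible vector at distance less than $\mu$ from $x^*$ is nonzero on all of $S^*$, and it has at most $s$ nonzero entries. The second claim follows from Markov's inequality.

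In the lower bound, the algorithm knows $\mathbb G$ and $\mathbb Q$ and has unlimited computation, so Match is free. A *cost query* returns either the value and gradient of $\varphi$ at any point of $\mathbb R^n$, or a minimizer of $\varphi$ over the vectors supported in any given set of at most $ks$ vertices.

**Theorem 3. *Optimality of the Threshold.*** *Let $k\ge2$ and $\tau_k<\delta<1$. There is an integer $M=M(k,\delta)$ with the following property. Let $t\ge1$ be an integer, let $m\ge M^2t$ be prime, and let $\mathbb Q$ be the clique on $s=M^2t^2$ vertices. Then there is a graph on $n=sm^3$ vertices with*

$$|\mathcal M(\mathbb Q)|=m^t=(n/s)^{\sqrt s/(3M)},$$

*and a continuously differentiable cost $\varphi_S$ for each copy $S$, such that:*

1. *$\varphi_S$ satisfies $(1,\delta,k)$-WRSC, and $\nabla\varphi_S(\mathbf 1_S)=0$.*
2. *Suppose a randomized algorithm, run on any $\varphi_S$, returns with probability at least $1/2$ a point at distance less than $\|\mathbf 1_S\|/2$ from $\mathbf 1_S$. Then it makes at least $(|\mathcal M(\mathbb Q)|-2)/(2M)$ cost queries in the worst case.*

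These instances have $\nu=0$. Fixing a large $t$ and letting $m$ grow rules out every query bound of the form $f(s)\,n^{O(1)}$. Thus $\tau_k$ is the threshold for fixed-parameter recovery over all graphs and queries. We make no claim at $\delta=\tau_k$.

## Application to Least Squares

Let $\varphi(x)=\frac12\|Ax-w\|^2$ with $w=Ax^*+e$. Suppose that $\sigma_-\|x\|^2\le\|Ax\|^2\le\sigma_+\|x\|^2$ for vectors supported on unions of four copies, and put $\kappa=\sigma_+/\sigma_->1$. Then WRSC holds with $\xi=2/(\sigma_++\sigma_-)$ and $\delta=(\kappa-1)/(\kappa+1)$. Moreover, $\nu\le\xi\sqrt{\sigma_+}\|e\|$.

The guarantee for Query-map requires $\kappa<9/8$, and that for hard thresholding requires $\kappa<2+\sqrt5\approx4.24$. Theorem 1 covers every $\kappa\le9$. Theorem 2 covers every $\kappa<7+4\sqrt3\approx13.93$.

The Kulldorff and expectation-based Poisson statistics used by Wu et al. depend on $x$ through only two linear forms. Without regularization they cannot satisfy (2) when $s\ge3$, so our theorems do not cover them.

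## Conclusion

With an exact matching oracle and WRSC on unions of four copies, the worst-case threshold for fixed-parameter recovery is $\sqrt3/2$. Polynomially many calls suffice below $3/\sqrt{14}$. Whether they suffice between these two constants remains open. Our results are theoretical, and we have not evaluated the algorithms experimentally.

## Appendix

### A1. Proof of Theorem 1

We first record three consequences of WRSC.

**Lemma 4.** *Assume $(\xi,\delta,k)$-WRSC with $k\ge2$.*

*(a) If $S$ is a union of at most $k$ copies and contains $S^*\cup\operatorname{supp}(x)$, then $\|(F(x)-x^*)_S\|\le\delta\|x-x^*\|+\sqrt k\,\nu$.*

*(b) If $x$ is feasible, then $(1-\delta)\|x-x^*\|\le\sqrt2\,(r(x)+\nu)$.*

*(c) If $x$ is feasible and $k\ge3$, or if $\operatorname{supp}(x)\subseteq S^*$, then $r(x)\le2\|x-x^*\|+\nu$.*

*Proof.* Part (a) follows from (2) and $\xi\|\nabla_S\varphi(x^*)\|\le\sqrt k\,\nu$. For such a set $S$, (2) also shows that $\xi\|\nabla_S\varphi(x)-\nabla_S\varphi(x^*)\|$ lies between $(1-\delta)\|x-x^*\|$ and $(1+\delta)\|x-x^*\|$. For (b), take $S$ to be the union of $S^*$ and a copy supporting $x$. For (c), add a copy attaining $r(x)$. □

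For one round of Steps 2–5, define a loss on copies $S$ and vectors $u$ by

$$f(S,u)=\|(z-u_S)_{W\cup S}\|^2-\lambda\|x-u_S\|^2=\sum_{v\in S}a_v(u_v)+\sum_{v\notin S}b_v .$$

The next lemma shows that the algorithm's own random guess has nonnegative expected loss.

**Lemma 5.** *Assume the hypotheses of Theorem 1. Fix $y$ and a distribution $\pi$ on copies. Draw samples and form $x,z$ as in Steps 2–3, and draw one more independent copy $S_k\sim\pi$. Then $\mathbb E f(S_k,y)\ge0$.*

*Proof.* Put $w=y_{S_k}$, $j=\lfloor k/2\rfloor$ and $h=k-j$. Then $\mathbb Ef(S_k,y)=\sum_v(\alpha_v-\lambda\beta_v)$, where

$$\alpha_v=\mathbb E\big[\mathbf 1\{v\in W\cup S_k\}(z_v-w_v)^2\big],\qquad \beta_v=\mathbb E(x_v-w_v)^2 .$$

Fix $v$, and let $p=\Pr_{S\sim\pi}(v\in S)$ and $q=1-p$. If $y_v=0$ or $pq=0$, then $\beta_v$ vanishes, as does $\beta_v'$ below, and the inequalities we need at $v$ are trivial. Otherwise, divide all $v$-th coordinates by $y_v$, so that $y_v=1$. The estimate $\hat p_v$ has mean $p$ and variance $pq/N$, so

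$$\beta_v=pq\Big(1+pq^{j-1}+\frac{1-q^j}N\Big).\tag{5}$$

Given $\hat p,S_1,\dots,S_j$, the number $z_v$ is fixed. The conditional expectation of the quantity defining $\alpha_v$ is

$$\begin{cases}pq+(z_v-p)^2,&v\in U,\\ p(1-z_v)^2+(q-q^h)z_v^2,&v\notin U.\end{cases}\tag{6}$$

*Case $k\ne4$.* Let $G=1+q+\dots+q^{h-1}$, so that $G\ge hq^{h-1}$. The minimum over $z_v$ of the second line of (6) is $p(1-1/G)$. Hence

$$\alpha_v\ge(1-q^j)pq+q^jp(1-1/G)=pq\,(1-q^{k-1}/G)\ge pq\,(1-q^j/h).$$

Since $h-1\le j$, the binomial theorem gives $q^j+(h-1)pq^{j-1}\le1$. This is equivalent to $1-q^j/h\ge(1-1/h)(1+pq^{j-1})$. By (5), $\alpha_v\ge\rho_k\beta_v/(1+1/N)=\lambda\beta_v$.

*Case $k=4$.* Here we also use that $F$ cannot vary much between two sampled points. Define $x'$ like $x$, with the same $\hat p$ but with $U'=S_3\cup S_4$ in place of $U$. Let $z'=F(x')$, and put

$$\alpha_v'=\mathbb E\big[\mathbf 1\{v\in U\cup U'\}(z_v-z'_v)^2\big],\qquad\beta'_v=\mathbb E(x_v-x_v')^2 .$$

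WRSC on $U\cup U'$ gives $\sum_v\alpha_v'\le\lambda\sum_v\beta_v'$. It therefore suffices to prove

$$\alpha_v+\alpha_v'/3\ge\lambda(\beta_v+\beta_v'/3).\tag{7}$$

Write $u=q^2=\Pr(v\notin U)$. We have $\beta_v'=2u(1-u)(p^2+pq/N)$ and $(1-u)(1+2u/3)\le1$. With (5), this gives

$$\beta_v+\beta_v'/3\le(1+1/N)\,pq\,\Psi,\qquad \Psi=1+pq(5-2q^2)/3 .$$

To bound the left side of (7), condition on $\hat p$. The pairs $(U,z)$ and $(U',z')$ are then independent and identically distributed. Let $g_0$ and $g_1$ be the conditional means of $z_v$ given $v\notin U$ and $v\in U$, respectively. By (6) and Jensen's inequality, the conditional value of $\alpha_v+\alpha_v'/3$ is at least

$$(1-u)\big[pq+(g_1-p)^2\big]+u\big[p(1-g_0)^2+pqg_0^2\big]+\tfrac23u(1-u)(g_0-g_1)^2 .$$

Using $1-u=p(1+q)$, rewrite this as

$$(1-u)pq+\frac{upq}{1+q}+(1-u)\Big[u\Big(g_0-\frac1{1+q}\Big)^2+\frac{2u}3(g_0-g_1)^2+(g_1-p)^2\Big].$$

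Since $\frac1{1+q}-p=\frac{q^2}{1+q}$, Cauchy–Schwarz bounds the last bracket below by $\frac{q^4}{(1+q)^2}\cdot\frac{2u}{5+2u}$. The resulting bound does not depend on $\hat p$, and it simplifies to

$$\alpha_v+\alpha_v'/3\ge pq\,\Phi,\qquad\Phi=1-\frac{5q^3}{(1+q)(5+2q^2)} .$$

Expanding gives

$$\Phi-\frac9{14}\Psi=\frac{p\,(25-25q-15q^2+12q^5+12q^6)}{14(1+q)(5+2q^2)} .$$

Let $a=(5/12)^{1/4}<5/6$. Tangent lines to the fifth power at $a$ and to the cube at $a^2$ give $12q^5\ge25q-20a$ and $12q^6\ge15q^2-10a^2$. The polynomial in the numerator is therefore at least $25-20a-10a^2>0$. This proves (7). □

The regret bound below follows the standard analyses of Kalai and Vempala (2005), Neu and Bartók (2016) and Zinkevich (2003). The index $t$ refers to the $t$-th round of Steps 2–5.

**Lemma 6.** *Assume the hypotheses of Theorem 1. If $R>0$ and $\nu\le R$, then for every outcome of the sampling,*

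$$\sum_{t=1}^T\Big(\mathbb E_{S\sim\pi_t}f_t(S,y^t)-f_t(S^*,x^*)\Big)\le9D^2s^{3/2}\sqrt{TL}.$$

*Proof.* Lemma 4(b) gives $\|c-x^*\|\le B$. Hence $H\subseteq S^*$, each $x_v^*$ lies in $[c_v-B,c_v+B]$, and $|y_v-x_v^*|\le2B$ in every round.

For $v\in H$ we have $x_v=y_v$. For $v\notin H$, each of $|x_v|$, $|y_v|$, $|x_v-y_v|$ and $|x_v^*|$ is at most $2B$. The vector $x-x^*$ has at most $ks$ nonzero entries, so $\|x-x^*\|\le4B\sqrt{ks}$.

Vertices that lie in no copy are never selected and can be ignored. If $v$ lies in a copy $A$, apply Lemma 4(a) to $U\cup S^*\cup A$, which is a union of $\lfloor k/2\rfloor+2\le k$ copies. This gives $|z_v-x_v^*|\le5B\sqrt{ks}$. Thus $|z_v-y_v|\le D$, and also $|z_v|\le D$ when $v\notin H$. It follows that

$$|\ell_v|\le2D^2,\qquad|a_v'(y_v)|\le4D .$$

Write $\ell(S)=\sum_{v\in S}\ell_v$. All copies involved contain $H$, so the $t$-th term of the sum in the lemma equals

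$$\big[\mathbb E_{\pi_t}\ell^t(S)-\ell^t(S^*)\big]+\sum_{v\in S^*}\big[a_v^t(y_v^t)-a_v^t(x_v^*)\big].\tag{8}$$

*Second part of (8).* Each $a_v^t$ is convex because $\lambda<1$. The update in Step 5 therefore gives

$$a_v^t(y^t_v)-a_v^t(x_v^*)\le\frac{(y_v^t-x_v^*)^2-(y_v^{t+1}-x_v^*)^2}{2\zeta}+8\zeta D^2 .$$

The sum over $t$ and $v\in S^*$ is at most $4sBD\sqrt T\le sD^2\sqrt T$.

*First part of (8).* Add $2D^2$ to every $\ell_v^t$. This changes neither $\pi_t$ nor the differences in (8), and now $0\le\ell^t_v\le4D^2$.

Fix one perturbation $Z$, and let $S^t$ be the copy it selects in round $t$. With $\ell^0=-Z/\eta$, the copy $S^{t+1}$ minimizes $\ell^0+\dots+\ell^t$ among copies containing $H$. Induction on $T$ gives $\sum_{t=0}^T\ell^t(S^{t+1})\le\sum_{t=0}^T\ell^t(S)$ for every such copy $S$. Since $\mathbb E\max_vZ_v\le L$, we obtain

$$\sum_{t=1}^T\big[\mathbb E_{\pi_{t+1}}\ell^t(S)-\ell^t(S^*)\big]\le sL/\eta .$$

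If $Z$ selects $S$ in round $t$, then $Z+\eta(\ell^t)_S$ selects $S$ in round $t+1$, because the score of $S$ is unchanged and no other score increases. The exponential density then gives $\pi_{t+1}(S)\ge e^{-\eta\ell^t(S)}\pi_t(S)$. Hence

$$\mathbb E_{\pi_t}\ell^t(S)-\mathbb E_{\pi_{t+1}}\ell^t(S)\le\eta(4D^2s)^2 .$$

The first part of (8) thus sums to at most $sL/\eta+\eta T(4D^2s)^2=8D^2s^{3/2}\sqrt{TL}$. Adding the two bounds proves the lemma. □

*Proof of Theorem 1.* Condition on $c=c^i$, and first suppose that $R>0$ and $\nu\le R$. Let $d_t=\|x^t-x^*\|$. Lemma 4(a), applied on $W\cup S^*$, gives

$$f_t(S^*,x^*)\le(\delta d_t+\sqrt k\,\nu)^2-\lambda d_t^2\le-\frac\gamma4d_t^2+\frac{4k\nu^2}\gamma .$$

The pair $(\pi_t,y^t)$ is determined by the earlier rounds, so Lemma 5 applies conditionally on them. Taking expectations in Lemma 6 yields

$$\mathbb E\|\bar x-x^*\|^2\le\frac1T\sum_t\mathbb Ed_t^2\le\frac{16k\nu^2}{\gamma^2}+\frac{36D^2s^{3/2}}{\gamma}\sqrt{\frac LT}\le\frac{16k\nu^2}{\gamma^2}+\frac{R^2}{64}.$$

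The last step uses $D^2=441ksR^2/(1-\delta)^2$ and the choice of $T$.

Since $x^*$ is feasible, $\|\mathrm{Proj}(\bar x)-x^*\|\le2\|\bar x-x^*\|$. Lemma 4(c) now gives

$$\mathbb E\big[r(c^{i+1})\mid c^i\big]\le\tfrac12r(c^i)+17\sqrt k\,\nu/\gamma .$$

This also holds when $R=0$ or $\nu>R$, because the residual never increases.

By Lemma 4(c), $r(0)\le2\|x^*\|+\nu$. Iterating the recursion gives $\mathbb E\,r(c^i)\le2^{1-i}\|x^*\|+35\sqrt k\,\nu/\gamma$, and Lemma 4(b) proves (3). An iteration uses $T+O(1)$ gradients and $T(N+k-1)+O(1)$ calls to Match. □

### A2. Proof of Theorem 2

By (2), $\varphi$ is strongly convex on the vectors supported in any copy, so each $x^K$ is well defined.

*Complexity.* Step 4 has at most $\binom{\lfloor j/\theta\rfloor}j\le(e/\theta)^j$ choices of size $j$. A positive integer $i$ has $2^{i-1}$ ordered decompositions into positive parts. Hence at most $(6/\theta)^i$ sequences of choices produce sets of size $i$, and the total over $0\le i\le s$ is at most $2(6/\theta)^s$. Each set needs one call for the containment test, $k-1$ calls in Step 2, and one call for its residual.

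*Error.* Let $K$ be a largest visited subset of $S^*$, with its vector $g$ and set $U$. Note that $g_K=0$.

For every $l$, the set $J_l=S^*\cap\{v_1,\dots,v_l\}$ has fewer than $\theta l$ elements. Otherwise Step 4 would visit the larger set $K\cup J_l\subseteq S^*$. The numbers $g_{v_l}^2$ are nonincreasing, so summation by parts gives

$$\|g_{U\cap S^*}\|^2\le\theta\|g_U\|^2 .$$

The copy $S^*$ was available at each of the $k-1$ greedy choices. Each choice therefore added at least $\|g_{S^*\setminus U}\|^2$ to $\|g_U\|^2$. Consequently

$$\|g_{S^*}\|^2\le\Big(\theta+\frac1{k-1}\Big)\|g_U\|^2\le\sigma^2\|g_{U\setminus S^*}\|^2,\qquad\sigma^2=\frac{\theta+1/(k-1)}{1-\theta}.$$

Let $d=x^*-x^K$. It is supported in $S^*$, and $F(x^K)-x^*=g-d$. By Cauchy–Schwarz and Lemma 4(a) on $S^*\cup U$,

$$\|d\|\le\|d-g_{S^*}\|+\sigma\|g_{U\setminus S^*}\|\le\sqrt{1+\sigma^2}\,\|(g-d)_{S^*\cup U}\|\le\sqrt{1+\sigma^2}\,\big(\delta\|d\|+\sqrt k\,\nu\big).$$

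Our choice of $\theta$ gives

$$(1+\sigma^2)^{-1/2}=\tau_k\sqrt{1-\theta}=\sqrt{(\tau_k^2+\delta^2)/2}\ge(\tau_k+\delta)/2 .$$

Thus $\|d\|\le2\sqrt k\,\nu/(\tau_k-\delta)$. Lemma 4(c) gives $r(\hat x)\le r(x^K)\le2\|d\|+\nu$, and Lemma 4(b) proves (4). □

### A3. Proof of Theorem 3

We plant a stationary point in a fixed background cost, in such a way that each query can detect only a bounded number of the possible plantings. The geometry of a constant target against a constant background is adapted from the extremal example of Cai and Zhang (2014).

*Constants.* Put

$$b=\frac12-\frac{k-1}{2k\delta},\qquad b'=\frac1{2k\delta},\qquad c=\frac{1-b}{(k-1)b'},\qquad\varepsilon=b-\frac{b'}c=\frac{1-\tau_k^2/\delta^2}{4(1-b)} .$$

Since $\delta>\tau_k$, we have $b,b',\varepsilon\in(0,1)$. Set $M=\lceil8k/\varepsilon\rceil$.

*The graph.* We represent Reed–Solomon codewords as cliques. Choose $M^2t$ distinct points $a\in\mathbb F_m$. For each such $a$ and each $i\in\{1,\dots,t\}$, create a layer whose vertices are the triples $(\alpha,\beta,\omega)\in\mathbb F_m^3$. A vertex is *valid* if $\beta=\alpha$ when $i=1$, and $\omega=\beta$ when $i=t$. Join two valid vertices in different layers exactly when all applicable conditions hold:

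- If their layers have the same $i$, the vertices have the same $\alpha$.
- If their layers have the same $a$, the vertices have the same $\omega$.
- If $(\alpha,\beta,\omega)$ is in layer $(a,i)$ and $(\alpha',\beta',\omega')$ is in layer $(a,i+1)$, then $\beta'=a\beta+\alpha'$.

An $s$-clique has one vertex in each layer. Its first entries are the coefficients of a polynomial $P$ of degree less than $t$. Its second entries are the steps of Horner's rule at $a$, and its third entries are the values $P(a)$. Conversely, every such polynomial gives one clique. There are therefore $m^t$ copies.

Distinct polynomials agree at fewer than $t$ points, so

$$|S\cap S'|<t^2=s/M^2\qquad\text{for distinct copies }S,S'.\tag{9}$$

Say that a set $X$ *touches* a copy $S$ if $|X\cap S|>\varepsilon s/4$. A set of at most $ks$ vertices touches fewer than $M$ copies. Otherwise (9) and inclusion–exclusion would give $|X|>M\varepsilon s/4-s/2>ks$.

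*The background cost.* For a nonempty compact convex set $C$, let

$$\psi_C(x)=\max_{p\in C}\big(\langle p,x\rangle-\tfrac12\|p\|^2\big),\qquad \phi_C(x)=\frac{1-\delta}2\|x\|^2+2\delta\psi_C(x)-\frac1k\sum_vx_v .$$

The function $\psi_C$ is continuously differentiable, and its gradient is the projection $\Pi_C$ onto $C$. Hence

$$x-\nabla\phi_C(x)=\delta(x-2\Pi_Cx)+\mathbf 1/k .$$

The reflection $2\Pi_C-I$ is nonexpansive, so this map is $\delta$-Lipschitz. Let $\varphi_0=\phi_{[0,1]^n}$. It satisfies (2) with $\xi=1$ on every set.

*Planting on subspaces.* Fix a copy $S^*$, and write $\bar p=s^{-1}\sum_{v\in S^*}p_v$. For $Y\subseteq V\setminus S^*$ with $|Y|=(k-1)s$, let

$$C_Y=\{p\in[0,1]^{S^*\cup Y}:\ p_v\ge c(\bar p-\varepsilon)\text{ for all }v\in Y\}.$$

For $x$ supported in $S^*\cup Y$, define $h(x)=\phi_{C_Y}(x)-\varphi_0(x)$. This does not depend on the choice of $Y$: any two admissible choices differ by a permutation of coordinates outside $S^*$ at which $x$ vanishes.

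Let $u(x)$ be the average over $S^*$ of the entries of $x$ clipped to $[0,1]$. If $u(x)\le\varepsilon$, the projection of $x$ onto the box lies in $C_Y$, and so $h(x)=0$.

Let $p^*$ equal $b$ on $S^*$ and $b'$ on $Y$. It lies in $C_Y$ because $b'=c(b-\varepsilon)$. For every $p\in C_Y$,

$$\langle\mathbf 1_{S^*}-p^*,p\rangle=(1-b)s\bar p-b'\sum_{v\in Y}p_v\le(1-b)s\varepsilon,$$

with equality at $p^*$. Thus $\Pi_{C_Y}\mathbf 1_{S^*}=p^*$. Since $1-\delta+2\delta b=2\delta b'=1/k$, we get

$$\nabla\phi_{C_Y}(\mathbf 1_{S^*})=0\quad\text{in }\mathbb R^{S^*\cup Y}.\tag{10}$$

*Extension to $\mathbb R^n$.* Define

$$\tilde h(x)=\sum_{\substack{A\subseteq V\setminus S^*\\|A|\le(k-1)s}}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,h(x_{S^*\cup A'}).$$

This function is continuously differentiable and vanishes whenever $u(x)\le\varepsilon$. The inner sum is zero unless $A\subseteq\operatorname{supp}(x)$. Möbius inversion therefore shows that $\tilde h=h$ wherever $h$ is defined.

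Choose a smooth $\chi_1:\mathbb R\to[0,1]$ with $\chi_1(0)=0$ and $\chi_1=1$ outside $(-\varepsilon/4,\varepsilon/4)$. Choose a smooth $\chi_2:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,ks]$ and $0$ on $[ks+\frac12,\infty)$. Set

$$\varphi_{S^*}(x)=\varphi_0(x)+\chi_2\Big(\sum_v\chi_1(x_v)\Big)\tilde h(x).$$

*Proof of part 1.* On each subspace $\mathbb R^{S^*\cup Y}$, the cost $\varphi_{S^*}$ equals $\phi_{C_Y}$. Every vertex belongs to some $S^*\cup Y$, so (10) gives $\nabla\varphi_{S^*}(\mathbf 1_{S^*})=0$.

Let $S$ be a union of at most $k$ copies. If one of them is $S^*$, then $S\subseteq S^*\cup Y$ for some $Y$, and (2) is inherited from $\phi_{C_Y}$. Otherwise (9) gives $|S\cap S^*|\le ks/M^2\le\varepsilon s$. Then $u\le\varepsilon$ on $\mathbb R^S$, and (2) is inherited from $\varphi_0$.

*Proof of part 2.* For a query at a point $x$, let $X=\{v:|x_v|>\varepsilon/4\}$. If $|X|>ks$, every $\varphi_{S^*}$ agrees with $\varphi_0$ near $x$, because of the cutoff. If $|X|\le ks$ and $X$ does not touch $S^*$, then $u(x)\le\varepsilon/2$, and the two costs again agree near $x$. For a minimization query on a set $X$ that does not touch $S^*$, the two costs agree on all of $\mathbb R^X$. Each query therefore distinguishes $\varphi_0$ from fewer than $M$ of the planted costs.

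Suppose an algorithm makes at most $q$ queries on every planted cost. Fix its random choices and run it on $\varphi_0$, stopping it if it exceeds $q$ queries. For all but at most $Mq$ copies $S^*$, its run on $\varphi_{S^*}$ is identical to this run. By (9), distinct targets are at least $\sqrt s$ apart, so the output of this run succeeds for at most one of them.

For a uniformly random $S^*$, the success probability is thus at most $(Mq+1)/|\mathcal M(\mathbb Q)|$. Requiring it to be at least $1/2$ gives $q\ge(|\mathcal M(\mathbb Q)|-2)/(2M)$. □
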